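\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[runin]{\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5em}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\ddim}{ddim}
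\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\large\textbf{A WEYL LAW AND AN AREA LAW FOR THE EQUILIBRIA OF\\ NON-REDUCIBLE MULTI-PLAYER CONTROL PROBLEMS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study linear-quadratic Nash games for the Poisson equation in dimension $n\le 3$ whose players observe the state on different domains. The equilibrium is known to be unique if the Tikhonov parameter $\alpha$ is large. We determine how large the equilibrium set becomes as $\alpha\to0$, in the worst case over the data. For arbitrary bounded closed convex control sets and a shared state constraint, either penalized or treated by variational equilibria, its maximal dimension is asymptotic to $\cW\alpha^{-n/4}$ with an explicit constant $\cW$. For $n\in\{2,3\}$, fixed constant control bounds and a fixed positive penalty parameter, its maximal doubling dimension has the same order. Without the state constraint this order drops to $\alpha^{-(n-1)/4}$, provided that the observation domains are Lipschitz and two regions with different nonempty sets of observers share an interface. In the last two cases there can be exponentially many isolated equilibria, each of which attracts the semi-smooth Newton method.
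\end{abstract}

\section{Introduction}
Let $N\ge2$ players act on a common state. Player $\nu$ picks a control $u^\nu\in L^2(\Omega)$, and the state $y=y(u)\in H^1_0(\Omega)$ solves $-\Delta y=\sum_\nu u^\nu$. In the Nash equilibrium problem (NEP) studied here, player $\nu$ solves
\begin{equation}\label{eq:NEP}
\min_{u^\nu\in \Uad^\nu}\ \frac12\|y(u)-y_d^\nu\|^2_{L^2(\Omega_\nu)}+\frac\alpha2\|u^\nu\|^2_{L^2(\Omega)},
\end{equation}
where $\Uad^\nu$ is bounded, closed and convex and $\Omega_\nu\subset\Omega\subset\R^n$, $n\le3$. A shared constraint $y\le\psi$ turns \eqref{eq:NEP} into a generalized Nash equilibrium problem (GNEP). Augmented Lagrange methods \cite{KKSW} replace this constraint by the additional cost
\begin{equation}\label{eq:pen}
\frac1{2\rho}\big\|(\mu+\rho(y(u)-\psi))_+\big\|^2_{L^2(\Omega)},
\end{equation}
which gives the augmented NEP.

When all $\Omega_\nu$ agree, the game reduces to one convex control problem, see \cite[Proposition 3.10]{HSK}. Karl and P\"orner \cite{KP} studied the remaining, \emph{non-reducible}, case. For the NEP and the augmented NEP they proved uniqueness, and local superlinear convergence of the semi-smooth Newton method, whenever $\alpha$ exceeds an offset that depends on the sets $\Omega_\nu$. This leaves open the regime of small $\alpha$, where such problems are often solved. Their first numerical example has $\alpha=10^{-5}$. We ask how large the set $\Eq$ of equilibria can be in this regime, and which feature of the observation domains decides it.

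The first answer is a Weyl law. Let $k(x)$ be the number of players who observe $x$, and let $B_1$ be the unit ball. For the augmented NEP, and for the variational equilibria of the GNEP, Theorem \ref{thm:weyl} gives
\begin{equation}\label{eq:weyl}
\lim_{\alpha\to0}\ \alpha^{n/4}\sup\dim\Eq=\cW:=\frac{|B_1|}{(2\pi)^n}\int_\Omega\bigg(\frac{\sqrt{Nk(x)}-k(x)}{2}\bigg)^{n/4}\dx .
\end{equation}
The supremum runs over the control sets, the desired states, $\psi$, $\mu$ and $\rho$. For the GNEP the order $\alpha^{-n/4}$ is already attained with box constraints whose bounds depend on $x$, see Theorem \ref{thm:cube}.

The second answer separates the two problems that \cite{KP} treats by one condition. Let $n\in\{2,3\}$, fix any constant control bounds, and measure $\Eq$ by its doubling dimension. Roughly, this is the logarithm of the largest number of equilibria at comparable mutual distances. By Theorem \ref{thm:area}, its worst case has order $\alpha^{-n/4}$ for the augmented NEP with any fixed $\rho>0$. For the NEP it has order $\alpha^{-s/4}$, where the exponent $s$ from Assumption \ref{ass:contact} describes how differently observed regions touch. For Lipschitz domains with such regions meeting along an interface, $s=n-1$. Thus the NEP obeys an area law, and a state penalty of any strength turns it into a volume law. The lower bounds come from exponentially many isolated equilibria, all of which attract the Newton method of \cite{KP}.

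These are worst-case statements, and the extremal data depend on $\alpha$. We do not claim that box constraints attain the constant $\cW$. For box constraints and finite $\rho$, our lower bounds concern the doubling dimension and the number of equilibria, and not the Hausdorff dimension.

Existence of equilibria for PDE-constrained games is studied in \cite{HS,HSK} and, recently, in \cite{BH}. We know of no earlier estimate for the size of $\Eq$ below the offset. In finite games, equilibrium sets can be very complicated \cite{Datta,VV} and exponentially large \cite{MB}, but there the payoffs are free, whereas here the interaction is fixed by the Laplacian. Finite-dimensional monotone games with a polytope of variational equilibria are built in \cite{BT} from multipliers that vary affinely, a device that also appears in Lemma \ref{lem:family}. Our upper bounds adapt two tools from the theory of attractors, namely determining local averages \cite{JT} and coverings of ellipsoids \cite{Temam}. Other classical tools are credited where they are used.

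Section \ref{sec:problem} fixes the setting. The Weyl law is proved in Section \ref{sec:weyl}. Section \ref{sec:area} states the area and volume laws for box constraints and proves the upper bounds, and Section \ref{sec:many} proves the lower bounds. Section \ref{sec:ex} contains examples. One auxiliary construction is deferred to the appendix.

\section{The Non-Reducible Problem}\label{sec:problem}
We describe the games, derive two inequalities for differences of equilibria, and collect some facts on singular values.

\subsection{Problem Setting}
Throughout, $\Omega\subset\R^n$ is a bounded Lipschitz domain and $n\in\{1,2,3\}$. The observation domains $\Omega_\nu\subset\Omega$ are nonempty open sets with $|\partial\Omega_\nu|=0$, and they are not all equal up to null sets. We write $\chi_A$ for the characteristic function of $A$ and set
\[
\chi_\nu:=\chi_{\Omega_\nu},\qquad k:=\sum_\nu\chi_\nu,\qquad Z:=\bigcup_\nu\Omega_\nu,\qquad \Gamma:=\partial\Omega\cup\bigcup_\nu\partial\Omega_\nu .
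\]
Norms and scalar products without index are those of $L^2(\Omega)$ or $U:=L^2(\Omega)^N$. The solution operator $S:=(-\Delta)^{-1}$ of the Dirichlet problem is self-adjoint on $L^2(\Omega)$ and compact from $L^2(\Omega)$ to $C(\bar\Omega)$. We have $y(u)=S\sum_\nu u^\nu$.

The set $\Omega\setminus\Gamma$ is the disjoint union of the open \emph{cells}
\[
D_J:=\{x\in\Omega\setminus\Gamma:\ x\in\Omega_\nu\Leftrightarrow\nu\in J\},\qquad J\subset\{1,\dots,N\}.
\]
Let $\cJ$ be the set of all $J\ne\emptyset$ with $D_J\ne\emptyset$. It has at least two elements. If $J\ne J'$ belong to $\cJ$, we may interchange them and renumber the players so that $1\in J$ and $2\in J'\setminus J$. Then
\begin{equation}\label{eq:two}
(\chi_1,\chi_2)=(1,0)\ \text{ on }D_J,\qquad(\chi_1,\chi_2)=(a,1)\ \text{ on }D_{J'},\qquad a\in\{0,1\}.
\end{equation}

The \emph{data} are nonempty bounded closed convex sets $\Uad^\nu\subset L^2(\Omega)$ with product $\Uad$, and functions $y_d^\nu\in L^2(\Omega)$, $\psi\in C(\bar\Omega)$ and $0\le\mu\in L^2(\Omega)$. We speak of \emph{box constraints} if $\Uad^\nu=\{v:u_a^\nu\le v\le u_b^\nu\}$ with $u_a^\nu,u_b^\nu\in L^2(\Omega)$. A \emph{Slater point} is a $u\in\Uad$ with $y(u)<\psi$ on $\bar\Omega$.

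We index the three games by $\rho\in[0,\infty]$, where $\rho=0$ stands for the NEP and $\rho=\infty$ for the GNEP. Let $F^\nu(u):=\alpha u^\nu+S\chi_\nu(y(u)-y_d^\nu)$. Put $\bar\mu(y):=(\mu+\rho(y-\psi))_+$ if $0<\rho<\infty$, and $\bar\mu(y):=0$ if $\rho=0$. For $\rho<\infty$, convexity shows that the set $\Eq$ of equilibria consists of those $u\in\Uad$ which satisfy
\begin{equation}\label{eq:VI}
(F^\nu(u)+S\bar\mu,\,v-u^\nu)\ge0\qquad\forall v\in\Uad^\nu,\quad\nu=1,\dots,N,
\end{equation}
with $\bar\mu=\bar\mu(y(u))$. For $\rho=\infty$, we let $\Eq$ be the set of variational equilibria. These are the $u\in\Uad$ with $y(u)\le\psi$ such that $(F(u),v-u)\ge0$ for all $v\in\Uad$ with $y(v)\le\psi$. A feasible $u$ has this property if \eqref{eq:VI} holds for some $0\le\bar\mu\in L^2(\Omega)$ with $(\bar\mu,\psi-y(u))=0$.

\subsection{Differences of Equilibria}
All upper bounds rest on the following lemma. Part a) is the starting point of \cite[Theorems 2.2 and 2.4]{KP}.

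\begin{lemma}\label{lem:diff}
Let $w$ be the difference of two elements of $\Eq$, and put $y:=y(w)$ and $q^\nu:=S\chi_\nu y$.
\begin{itemize}
\item[a)] For every $\rho\in[0,\infty]$ we have $\alpha\|w\|^2+\sum_\nu(w^\nu,q^\nu)\le0$.
\item[b)] For $\rho=0$ and box constraints we have $\alpha|w^\nu|\le|q^\nu|$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
For a), test the variational inequality of each equilibrium with the other one and add. The penalty term can be dropped because $\bar\mu(\cdot)$ is monotone. In case b), each equilibrium satisfies $u^\nu=P_{[u_a^\nu,u_b^\nu]}(-\alpha^{-1}S\chi_\nu(y(u)-y_d^\nu))$, and the pointwise projection is $1$-Lipschitz.
\end{proof}

\subsection{Dimensions and Singular Values}
We write $\dim$ for the Hausdorff dimension. The cost functionals suggest the norm
\[
\|w\|_\alpha^2:=\alpha\|w\|^2+\|\chi_Zy(w)\|^2 .
\]
The \emph{doubling dimension} $\ddim\Eq$ is the least $d$ such that every subset of $\Eq$ is a union of at most $2^d$ sets of at most half its diameter, measured in $\|\cdot\|_\alpha$; compare \cite[Chapter 10]{Heinonen}. Iterating the definition gives $\dim\Eq\le\ddim\Eq$. It also shows that a family of equilibria whose mutual distances differ by a factor less than $2^i$ has at most $2^{i\ddim\Eq}$ members.

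For a compact operator $T$ between Hilbert spaces, let $\cN(t,T)$ be the number of singular values $s_i>t$. It equals $\cN(t,T^*)$, and it is the least codimension of a closed subspace on which $\|Tf\|\le t\|f\|$. Hence
\begin{equation}\label{eq:fan}
\cN(t+t',T+T')\le\cN(t,T)+\cN(t',T').
\end{equation}
We use Weyl's formula in the following form \cite{Rozenblum}. If $D\subset\R^n$ is bounded and open and $l\in\{1,2\}$, the eigenvalues $\Lambda_j$ of $(-\Delta)^l$ with form domain $H_0^l(D)$ satisfy
\begin{equation}\label{eq:classical}
\#\{j:\Lambda_j<R^{2l}\}=\big((2\pi)^{-n}|B_1||D|+o(1)\big)R^n\qquad(R\to\infty).
\end{equation}
In particular, $\cN(t,S)\le Ct^{-n/2}$ for all $t>0$.

\begin{lemma}\label{lem:cover}
Let $T$ be compact and $\eps>0$. Every set of diameter at most $r$ in the domain of $T$ splits into at most $\exp\cH(\eps,T)$ parts whose images have diameter at most $6\eps r$, where
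\[
\cH(\eps,T):=\sum_{s_i>\eps}\log\frac{2s_i}\eps=\cN(\eps,T)\log2+\int_\eps^\infty\cN(t,T)\,\frac{\mathrm dt}t .
\]
\end{lemma}
\begin{proof}
The image of the unit ball lies within distance $\eps$ of the finite-dimensional ellipsoid $O$ with semi-axes $s_i>\eps$. Take a maximal $2\eps$-separated subset of $O$. The $\eps$-balls around its points in the span of $O$ are disjoint and lie in $2O$, so there are at most $\prod_{s_i>\eps}(2s_i/\eps)$ of them. The $3\eps$-balls around these points cover the image. Now translate and scale.
\end{proof}

\section{The Weyl Law}\label{sec:weyl}
This section proves \eqref{eq:weyl} in a more precise form. Note that $\cW>0$, because $0<k<N$ on some cell.

\begin{theorem}[Weyl law]\label{thm:weyl}
There are integers $d_\pm(\alpha)$, depending only on $\alpha$, $\Omega$ and the $\Omega_\nu$, such that $\alpha^{n/4}d_\pm(\alpha)\to\cW$ as $\alpha\to0$ and the following holds.
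\begin{itemize}
\item[a)] For all data and all $\rho\in[0,\infty]$, the set $\Eq$ has a bi-Lipschitz embedding into $\R^{d_+(\alpha)}$.
\item[b)] For each $\alpha$ there is $\rho_\alpha\in(0,\infty)$ such that for every $\rho\in[\rho_\alpha,\infty]$ there are data for which $\Eq$ contains an injective affine image of the unit sphere of $\R^{d_-(\alpha)}$. These data have a Slater point, and all players have the same desired state.
\end{itemize}
\end{theorem}

Let $\chi:=(\chi_1,\dots,\chi_N)$ and $\one:=(1,\dots,1)$. The smallest eigenvalue of the quadratic form $z\mapsto(\chi(x)\cdot z)(\one\cdot z)$ on $\R^N$ is $-\lambda(x)$, where
\[
\lambda:=\tfrac12\big(|\chi||\one|-\chi\cdot\one\big)=\tfrac12\big(\sqrt{Nk}-k\big).
\]
Let $e(x)$ be a corresponding unit eigenvector, chosen constant on each cell.

\subsection{The Upper Bound}
Let $S_0$ be the Dirichlet solution operator of $\Omega\setminus\Gamma$. It acts on each cell separately. The next lemma is a version for rough boundaries of a principle due to Birman \cite{Birman}.

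\begin{lemma}\label{lem:birman}
We have $\cN(t,S-S_0)=o(t^{-n/2})$ as $t\to0$.
\end{lemma}
\begin{proof}
Give $H_0^1(\Omega)$ the norm $\|\nabla v\|$ and extend its elements by zero. Let $V$ be the orthogonal complement of $H_0^1(\Omega\setminus\Gamma)$. Its elements are harmonic in $\Omega\setminus\Gamma$. With the embedding $\iota\colon V\to L^2(\Omega)$ we have $S-S_0=\iota\iota^*$, so we must show $\cN(t,\iota)=o(t^{-n})$.

Given $\eps>0$, choose $\xi\in C_c^\infty(\Omega\setminus\Gamma)$ with $0\le\xi\le1$ such that the closure $K$ of $\{x\in\Omega:\xi(x)\ne1\}$ has measure less than $\eps$. For $v\in V$ we have $\xi v=-S(2\nabla\xi\cdot\nabla v+v\Delta\xi)$. Therefore $\cN(t,\xi\iota)=O(t^{-n/2})$. For small $t$, at most $\eps t^{-n}$ cubes of a grid of width $t$ meet $K$. If $v$ has mean zero on each of them, Poincar\'e's inequality gives $\|(1-\xi)v\|\le t\|\nabla v\|$. By \eqref{eq:fan}, $\limsup_{t\to0}t^n\cN(2t,\iota)\le\eps$.
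\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl} a)]
Define $T\colon U\to L^2(\Omega)$ by $Tw:=\sqrt\lambda\sum_\nu e^\nu Sw^\nu$. Let $w$ be a difference of two equilibria and $z^\nu:=Sw^\nu$. Lemma \ref{lem:diff} a) yields
\[
\alpha\|w\|^2\le-\int_\Omega(\chi\cdot z)(\one\cdot z)\dx\le\|Tw\|^2 .
\]
Let $\Pi$ be the spectral projection of $T^*T$ for $[\alpha,\infty)$, and let $d_+(\alpha)$ be its rank. By compactness, the rest of the spectrum lies in $[0,\alpha']$ for some $\alpha'<\alpha$. Hence $(\alpha-\alpha')\|w\|^2\le\|T\|^2\|\Pi w\|^2$, and $\Pi$ is bi-Lipschitz on $\Eq$.

Define $\tilde T$ like $T$, with $S_0$ in place of $S$. Since $S_0$ commutes with functions that are constant on cells, $\tilde T\tilde T^*=\lambda S_0^2$. Applying \eqref{eq:classical} with $l=1$ on each cell gives $t^{n/2}\cN(t,\tilde T)\to\cW$. By Lemma \ref{lem:birman} and \eqref{eq:fan}, the same holds for $T$. Thus $\alpha^{n/4}d_+(\alpha)\to\cW$.
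\end{proof}

\subsection{Families of Equilibria}
Lemma \ref{lem:diff} a) is a sum over the players, but each player must be optimal separately. The idea is to let the multiplier of the state constraint distribute the sum evenly among the players. We first show that variations of the multiplier can be prescribed.

\begin{lemma}\label{lem:family}
Let $\rho\in(0,\infty]$. For $j=1,\dots,d$, let $w_j\in U$, $y_j:=y(w_j)$ and $\mu_j\in L^\infty(\Omega)$. Let $K\subset\Omega$ and $K'\subset\bar\Omega$ be disjoint compact sets such that
\[
\mu_j=0\ \text{ outside }K,\qquad y_j=0\ \text{ outside }K\cup K',\qquad y_j=\mu_j/\rho\ \text{ on }K .
\]
Put $g_j^\nu:=\alpha w_j^\nu+S(\chi_\nu y_j+\mu_j)$. Then there are $\bar u\in C(\bar\Omega)^N$, a common desired state, $\psi$ and $\mu$ such that the following holds for any control sets. If $\sigma\in[-1,1]^d$, if $u_\sigma:=\bar u+\sum_j\sigma_jw_j\in\Uad$, and if
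\begin{equation}\label{eq:family}
\sum_j\sigma_j(g_j^\nu,v-u_\sigma^\nu)\ge0\qquad\forall v\in\Uad^\nu,\quad\nu=1,\dots,N,
\end{equation}
then $u_\sigma\in\Eq$. Moreover, every $u\in\Uad$ with $u\le\bar u$ and $u\ne\bar u$ is a Slater point.
\end{lemma}
\begin{proof}
Take $R>\sum_j(\|y_j\|_\infty+\|\mu_j\|_\infty)$ and a continuous $\psi_0\ge0$ with $\psi_0=0$ on $K$ and $\psi_0=R$ on $K'\cup\partial\Omega$. Set
\[
\mu:=R\chi_K,\qquad\bar u^\nu:=-\alpha^{-1}S\mu,\qquad y_d^\nu:=y(\bar u),\qquad\psi:=y(\bar u)+\psi_0 .
\]
The function $\bar\mu:=\mu+\sum_j\sigma_j\mu_j$ is nonnegative and vanishes outside $K$. We have $y(u_\sigma)\le\psi$ outside $K$, and $y(u_\sigma)-\psi=\sum_j\sigma_j\mu_j/\rho$ on $K$. For $\rho<\infty$ this gives $\bar\mu=\bar\mu(y(u_\sigma))$. For $\rho=\infty$ it gives feasibility and complementarity. Since $F^\nu(u_\sigma)+S\bar\mu=\sum_j\sigma_jg_j^\nu$, condition \eqref{eq:family} is \eqref{eq:VI}. The last claim follows from the strong maximum principle and $\psi>0$ on $\partial\Omega$.
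\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl} b)]
Let $B$ be a ball whose concentric double $2B$ has closure in a cell. On each set $D_J\setminus\overline{2B}$ take the orthonormal Dirichlet eigenfunctions of $\Delta^2$ whose eigenvalues satisfy $\alpha\Lambda<\lambda$. Extend them by zero and list all of them as $\varphi_1,\dots,\varphi_d\in H_0^2(\Omega)$. Then $(\varphi_i,\varphi_j)=\delta_{ij}$ and $(\Delta\varphi_i,\Delta\varphi_j)=\Lambda_j\delta_{ij}$. By \eqref{eq:classical} with $l=2$,
\begin{equation}\label{eq:count}
\lim_{\alpha\to0}\alpha^{n/4}d=\frac{|B_1|}{(2\pi)^n}\int_{\Omega\setminus2B}\lambda^{n/4}\dx .
\end{equation}
Let $e_j$ be the value of $e$ on the cell of $\varphi_j$. Evaluating $\chi_\nu$ and $\lambda$ on the same cell, put
\[
b_j^\nu:=\alpha\Lambda_j(e_j^\nu)^2+\chi_\nu\,e_j^\nu\,(\one\cdot e_j),\qquad\text{so that}\qquad\sum_\nu b_j^\nu=\alpha\Lambda_j-\lambda<0 .
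\]

Choose $\zeta_1,\dots,\zeta_d\in C_c^\infty(B)$ with disjoint supports and $\|\zeta_j\|=1$. For $\eps>0$, $\vartheta:=1/(\rho\eps^2)$ and vectors $\tau_j\in\one^\perp\subset\R^N$ define
\[
w_j^\nu:=-\Delta\big(e_j^\nu\varphi_j+\eps(\tau_j^\nu+\vartheta/N)\zeta_j\big),\qquad\mu_j:=\zeta_j/\eps .
\]
Then $y_j=(\one\cdot e_j)\varphi_j+\mu_j/\rho$, so Lemma \ref{lem:family} applies with $K=\bar B$ and $K'=\bar\Omega\setminus2B$. The product
\[
(w_i^\nu,g_j^\nu)=\alpha(w_i^\nu,w_j^\nu)+(Sw_i^\nu,\chi_\nu y_j+\mu_j)
\]
vanishes for $i\ne j$. For $i=j$ it equals
\[
b_j^\nu+\big(1+\eps^2\vartheta\,\chi_\nu|_B\big)(\tau_j^\nu+\vartheta/N)+\alpha\eps^2\|\Delta\zeta_j\|^2(\tau_j^\nu+\vartheta/N)^2 .
\]
As a vector indexed by $\nu$, this is a polynomial in $(\tau_j,\eps,\vartheta)$ which equals $b_j+\tau_j$ at $\eps=\vartheta=0$. Apply the implicit function theorem to its projection onto $\one^\perp$. For all small $(\eps,\vartheta)$ we obtain $\tau_j$ such that the $N$ entries coincide and are close to $N^{-1}\sum_\nu b_j^\nu<0$. Fix a small $\eps$, and then $\rho_\alpha$, so that this works for all $j$ and all $\rho\in[\rho_\alpha,\infty]$. After multiplying each pair $(w_j,\mu_j)$ by a positive number, we have
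\begin{equation}\label{eq:biorth}
(w_i^\nu,g_j^\nu)=-\delta_{ij}\qquad\text{for all }i,j,\nu .
\end{equation}
In particular, the $w_j$ are linearly independent. With $\bar u$ from Lemma \ref{lem:family}, let
\begin{equation}\label{eq:sets}
\Uad^\nu:=\Big\{v:\ \sum_j(g_j^\nu,v-\bar u^\nu)^2\le1,\quad\|v-\bar u^\nu\|\le1+\sum_j\|w_j^\nu\|\Big\}.
\end{equation}
If $|\sigma|=1$, then $u_\sigma\in\Uad$ by \eqref{eq:biorth}. For $v\in\Uad^\nu$, the Cauchy--Schwarz inequality gives
\[
\sum_j\sigma_j(g_j^\nu,v-u_\sigma^\nu)=\sum_j\sigma_j(g_j^\nu,v-\bar u^\nu)+1\ge0 .
\]
Hence $u_\sigma\in\Eq$. A Slater point exists because $\bar u$ is an interior point of $\Uad$.

Part a) shows $d\le d_+(\alpha)+1$. Let $d_-(\alpha)$ be the largest $d$ over all choices of $B$. Since $B$ can be arbitrarily small, \eqref{eq:count} gives $\alpha^{n/4}d_-(\alpha)\to\cW$.
\end{proof}

For general convex control sets, the order of growth does not need the state constraint.

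\begin{corollary}\label{cor:convex}
For $\rho=0$ and all small $\alpha$, the supremum of $\dim\Eq$ over all data lies between two positive multiples of $\alpha^{-n/4}$.
\end{corollary}
\begin{proof}
Only the lower bound is needed. Take cells as in \eqref{eq:two} and put $\tau:=1/14$. Translating and scaling one test function, we find $d\ge c\alpha^{-n/4}$ pairs $\varphi_j\in C_c^\infty(D_J)$, $\zeta_j\in C_c^\infty(D_{J'})$ with disjoint supports, norm one and $\alpha\|\Delta\varphi_j\|^2=\alpha\|\Delta\zeta_j\|^2=\tau$. Put
\[
w_j:=-\Delta(\beta\varphi_j-2\zeta_j,\ \zeta_j-2\beta\varphi_j,\ 0,\dots,0),\qquad\beta^2:=1+\frac{2a}{1+3\tau}\le3,
\]
and define $g_j^\nu$ as before with $\mu_j=0$. Then
\[
(w_j^1,g_j^1)=\tau(\beta^2+4)-\beta^2+2a=\tau(4\beta^2+1)-1=(w_j^2,g_j^2)<0 .
\]
After scaling, \eqref{eq:biorth} holds for $\nu=1,2$. Take $\bar u=0$, zero desired states, the sets \eqref{eq:sets} for $\nu=1,2$, and $\Uad^\nu=\{0\}$ otherwise. As above, $u_\sigma\in\Eq$ whenever $|\sigma|=1$.
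\end{proof}

\subsection{The GNEP with Box Constraints}
The sets \eqref{eq:sets} are not defined pointwise. For box constraints we use the profile $\phi_0(x):=(1-|x|^2)_+^5\in C^4(\R^n)$. As $|x|\uparrow1$ we have $\Delta^2\phi_0=1920|x|^4(1-|x|^2)+O((1-|x|^2)^2)$. We can therefore fix $r_0\in(0,1)$ such that
\begin{equation}\label{eq:shell}
\Delta^2\phi_0\ge0\quad\text{outside }B_{r_0},
\end{equation}
where $B_r$ is the ball of radius $r$ around the origin. The next lemma is derived from \eqref{eq:shell} in the appendix.

\begin{lemma}\label{lem:radial}
There are $\alpha_0>0$, measurable sets $I,I'\subset B_1$ and $0\ne\phi\in H_0^4(B_1)$ such that $\alpha_0\Delta^2\phi=\chi_I(1-\phi)+\chi_{I'}$.
\end{lemma}

\begin{theorem}\label{thm:cube}
Let $\rho=\infty$. For all small $\alpha$ there are data with box constraints, bounds in $L^\infty(\Omega)$ and a Slater point, such that $\Eq$ contains an affine cube of dimension at least $c\,|\{0<k<N\}|\,\alpha^{-n/4}$. The constant $c>0$ depends only on $n$.
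\end{theorem}
\begin{proof}
Let $h:=(\alpha/\alpha_0)^{1/4}$. For small $\alpha$ we can find the stated number of disjoint closed balls of radius $3h$, each inside a cell with $0<k<N$. Let $x_j$ be their centers. Choose a player $\nu_j$ who observes the $j$-th ball and a player $\nu_j'$ who does not. Fix $\xi\in C_c^\infty(B_3)$ with $\xi=1$ on $B_2$. Transporting $\phi,\xi,I,I'$ by $x\mapsto x_j+hx$ gives $\phi_j,\xi_j,I_j,I_j'$. Define
\[
w_j^{\nu_j}:=\alpha^{-1}\chi_{I_j}(1-\phi_j),\qquad w_j^{\nu_j'}:=\alpha^{-1}\chi_{I_j'},\qquad\mu_j:=\Delta\xi_j,
\]
and let the other components of $w_j$ vanish. By Lemma \ref{lem:radial}, $y_j=-\Delta\phi_j\ne0$. Lemma \ref{lem:family} applies, with $K$ the union of the annuli $2h\le|x-x_j|\le3h$ and $K'$ the union of the balls $|x-x_j|\le h$.

Let $I^\nu$ be the union of all $I_j$ with $\nu_j=\nu$ and all $I_j'$ with $\nu_j'=\nu$. The function $g_j^\nu=\alpha w_j^\nu+\chi_\nu\phi_j-\xi_j$ is supported in the $j$-th ball and vanishes on $I^\nu$. Take the bounds $\bar u^\nu\pm R\chi_{I^\nu}$ with $R$ large. Then $u_\sigma$ is admissible for all $\sigma\in[-1,1]^d$, and \eqref{eq:family} holds with equality. The lower bounds form a Slater point.
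\end{proof}

\section{The Area Law for Box Constraints}\label{sec:area}
For the NEP with box constraints, the pointwise inequality in Lemma \ref{lem:diff} b) leads to a smaller exponent.

\subsection{The Contact Exponent}
For $J\in\cJ$ let $\delta_J(x):=\dist(x,D_J)$. Let $\delta(x)$ be the second smallest of these numbers, counted with multiplicity. The function $\delta$ is $1$-Lipschitz on $\R^n$ and vanishes exactly where two observed cells touch.

\begin{assumption}\label{ass:contact}
There are $s\in(0,n]$ and $c_0>0$ with the following properties.
\begin{itemize}
\item[a)] $|\{x\in\Omega:\delta(x)<t\}|\le c_0^{-1}t^{n-s}$ for all $t>0$.
\item[b)] There are $J\ne J'$ in $\cJ$ and a compact set $K\subset\Omega$ which, for all small $t$, contains at least $c_0t^{-s}$ disjoint balls of radius $t$. Each of them contains one ball of radius $c_0t$ in $D_J$ and one in $D_{J'}$.
\end{itemize}
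We call $s$ the \emph{contact exponent}.
\end{assumption}

Let $n\ge2$. If all $\Omega_\nu$ are Lipschitz, then a) holds with $s=n-1$, because $\delta$ is at least the distance to $\Gamma$. Part b) holds with $s=n-1$ if, near some point of $\Omega$, two observed cells are the two sides of a Lipschitz graph. Other exponents appear in Section \ref{sec:ex}.

\begin{theorem}[Area law and volume law]\label{thm:area}
Let $n\in\{2,3\}$ and fix $\rho\in[0,\infty)$. If $\rho=0$, let Assumption \ref{ass:contact} hold and put $s_\rho:=s$. If $\rho>0$, put $s_\rho:=n$.
\begin{itemize}
\item[a)] There is $C$ such that $\ddim\Eq\le C\alpha^{-s_\rho/4}$ for all $\alpha\le1$ and all data with box constraints. Part b) of Assumption \ref{ass:contact} is not needed for this.
\item[b)] Fix constant bounds $u_a^\nu<u_b^\nu$ and $\mu=0$. There is $c>0$ such that for all small $\alpha$ there are $\psi$ and a nonempty open set of desired states in $U$ for which
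\[
\ddim\Eq\ge c\,\alpha^{-s_\rho/4}.
\]
For these data there are at least $2^{c\alpha^{-s_\rho/4}}$ isolated equilibria to which the semi-smooth Newton method of \cite{KP} converges locally superlinearly.
\end{itemize}
\end{theorem}

\subsection{A Weighted Estimate}
We combine local averages on a graded covering with a weighted energy estimate in the style of Agmon \cite{Agmon}.

\begin{lemma}\label{lem:weight}
For $M\ge0$ and $\eps>0$ there is $C=C(\Omega,M,\eps)$ with the following property. For every $1$-Lipschitz function $\ell\colon\R^n\to(0,\infty)$ there is a closed subspace $X\subset L^2(\Omega)$ of codimension at most $C(1+\int_\Omega\ell^{-n}\dx)$ such that
\[
\|\omega\ell^{-2}Sf\|\le\eps\|\omega f\|
\]
for all $f\in X$ and all locally Lipschitz $\omega\colon\R^n\to(0,\infty)$ with $|\nabla\omega|\le M\omega/\ell$.
\end{lemma}
\begin{proof}
Let $0<\kappa\le1/(M+2)$. Take a maximal family of disjoint balls $B(x_i,\kappa\ell(x_i)/3)$ with $x_i\in\Omega$. Since $\ell$ is $1$-Lipschitz, the balls $B^i:=B(x_i,\kappa\ell(x_i))$ cover $\Omega$. On each $B^i$, both $\ell$ and $\omega$ vary by at most an absolute factor. Comparing volumes shows that the overlap of the $B^i$ is bounded in terms of $n$. As $\Omega$ is Lipschitz, $|\Omega\cap B(x,r)|\ge c\min(r,1)^n$ for $x\in\Omega$. Hence there are at most $C(1+\kappa^{-n}\int_\Omega\ell^{-n}\dx)$ balls.

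Let $X$ consist of all $f$ for which $v:=Sf$, extended by zero, has mean zero on every $B^i$. For such $f$, put $A_0:=\|\omega\ell^{-2}v\|$ and $A_1:=\|\omega\ell^{-1}\nabla v\|$. Poincar\'e's inequality on the balls gives $A_0\le C_n\kappa A_1$. Testing $-\Delta v=f$ with $\omega^2\ell^{-2}v$ gives
\[
A_1^2\le\|\omega f\|A_0+2(M+1)A_0A_1 .
\]
For small $\kappa$ the last term is at most $A_1^2/2$. It follows that $A_0\le2C_n^2\kappa^2\|\omega f\|$, and we choose $\kappa$ accordingly.
\end{proof}

Partition $\Omega$ into measurable sets $V_J$, $J\in\cJ$, such that $D_J$ is a nearest observed cell at each point of $V_J$. Then $\delta_J\ge\delta$ on $\Omega\setminus V_J$. For $\eta>0$ put
\[
\ell_\eta:=\eta^\gamma(\eta+\delta)^{1-\gamma},\qquad\gamma:=\frac s{2n}.
\]
This function is $1$-Lipschitz, and $\eta\le\ell_\eta\le\eta+\delta$. With $h:=\alpha^{1/4}$ we define the operators
\[
H_J:=\chi_{\Omega\setminus V_J}S\chi_{D_J},\qquad T_J:=h^{-4}\ell_h^2H_J,\qquad T_0:=\ell_h^{-2}S .
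\]

\begin{lemma}\label{lem:entropy}
Let Assumption \ref{ass:contact} a) hold and $\eps>0$. Then $\cH(\eps,T)\le C_\eps h^{-s}$ for all $h\le1$, where $T$ is $T_0$ or any $T_J$.
\end{lemma}
\begin{proof}
Splitting $\Omega$ dyadically according to $\delta/\eta$ gives
\[
\int_\Omega\ell_\eta^{-n}\dx\le C\eta^{-n}\sum_{i\ge0}2^{-i(n-s/2)}(2^i\eta)^{n-s}\le C\eta^{-s}.
\]
Let $\eta=\tau h$ with $\tau\ge1$, so that $\ell_h\le\ell_\eta\le\tau\ell_h$. Apply Lemma \ref{lem:weight} with $\ell=\ell_\eta$ and $M=12/\gamma$. The weight $\omega=1$ gives $\|T_0f\|\le\eps\tau^2\|f\|$ for $f\in X$.

The weight $\omega:=(1+\delta_J/\ell_\eta)^{4/\gamma}$ also satisfies $|\nabla\omega|\le M\omega/\ell_\eta$. It equals $1$ on $D_J$. On $\Omega\setminus V_J$ we have
\[
\omega\ge\Big(\frac{\eta+\delta}{\ell_\eta}\Big)^{4/\gamma}=\Big(\frac{\eta+\delta}\eta\Big)^4\ge\Big(\frac{\ell_\eta}\eta\Big)^4 .
\]
Hence $\|T_Jf\|\le\tau^4\|\omega\ell_\eta^{-2}S\chi_{D_J}f\|\le\eps\tau^4\|f\|$ whenever $\chi_{D_J}f\in X$. In both cases,
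\[
\cN(\eps\tau^4,T)\le C_\eps\big(1+(\tau h)^{-s}\big)\qquad\text{for all }\tau\ge1 .
\]
Since also $\|T\|\le Ch^{-4}$, the formula in Lemma \ref{lem:cover} yields $\cH(\eps,T)\le C_\eps(1+|\log h|+h^{-s})$.
\end{proof}

\subsection{The Upper Bounds}
We can now count equilibria at comparable distances.

\begin{proof}[Proof of Theorem \ref{thm:area} a)]
Let $A\subset\Eq$ have diameter $r>0$ in $\|\cdot\|_\alpha$. Let $w$ be a difference of two elements of $A$, with $y$ and $q^\nu$ as in Lemma \ref{lem:diff}. Then $\|\chi_Zy\|\le r$ and $h^2\|w\|\le r$.

First let $\rho>0$. Lemma \ref{lem:diff} a) can be written as $\|w\|_\alpha^2\le\sum_\nu((\chi_Z-\chi_\nu)Sw^\nu,y)$. Hence $\|w\|_\alpha\le\sum_\nu\|Sw^\nu\|$. Moreover, $\cH(\eps,h^{-2}S)\le C_\eps h^{-n}$. Applying Lemma \ref{lem:cover} to each component, we split $A$ into at most $\exp(Ch^{-n})$ parts on which $\sum_\nu\|Sw^\nu\|\le r/2$. This is the claim.

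Now let $\rho=0$. Define $z$, linearly in $w$, by $z:=\sum_{\nu\notin J}w^\nu$ on $V_J$. Put
\[
Q(w):=N\sum_{J\in\cJ}\|T_J\chi_Zy\| .
\]
We have $q^\nu=\sum_{J'\ni\nu}S\chi_{D_{J'}}y$. If $\nu\notin J$, this equals $\sum_{J'\ni\nu}H_{J'}y$ on $V_J$. Lemma \ref{lem:diff} b) therefore gives $h^4|z|\le N\sum_{J'}|H_{J'}y|$, and so
\begin{equation}\label{eq:z}
\|\ell_h^2z\|\le Q(w).
\end{equation}
The function $z_J:=\sum_{\nu\notin J}w^\nu-z$ vanishes on $V_J$, and $\|z_J\|\le\sum_\nu\|w^\nu\|\le Nh^{-2}\|w\|_\alpha$. We compute
\[
\sum_\nu(w^\nu,q^\nu)=\sum_{J\in\cJ}\Big(\sum_\nu w^\nu-z-z_J,\ S\chi_{D_J}y\Big)=\|\chi_Zy\|^2-(Sz,\chi_Zy)-\sum_{J\in\cJ}(z_J,H_Jy).
\]
Insert this into Lemma \ref{lem:diff} a), and use $h^{-2}\|H_Jy\|\le\|T_J\chi_Zy\|$ and $Sz=T_0^*(\ell_h^2z)$. The result is
\begin{equation}\label{eq:key}
\|w\|_\alpha\le\|T_0^*(\ell_h^2z)\|+Q(w).
\end{equation}

By Lemmas \ref{lem:cover} and \ref{lem:entropy}, the set $A$ splits into at most $\exp(Ch^{-s})$ parts on which $Q(w)\le r/4$. By \eqref{eq:z}, the image of each part under the linear map $w\mapsto\ell_h^2z$ has diameter at most $r/4$. The same lemmas, applied to $T_0^*$, split each part into at most $\exp(Ch^{-s})$ pieces on which $\|T_0^*(\ell_h^2z)\|\le r/4$. By \eqref{eq:key}, these pieces have diameter at most $r/2$.
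\end{proof}

\section{Exponentially Many Equilibria}\label{sec:many}
In this section $n\in\{2,3\}$. We first build small configurations in which two players push the state against each other. Each of them can be reversed independently of the others. We then realize them with prescribed constant bounds.

\subsection{Independent Switches}
The adjoint states of different configurations interact. We make this interaction summable by using multipoles of order four.

\begin{lemma}\label{lem:switch}
Let $a\ge0$, $b>0$, $c_0>0$, and let $K\subset\Omega$ be compact. There are $c,C>0$ such that the following holds for all small $t$. Suppose that $K$ contains $M\ge1$ disjoint balls of radius $t$, each containing two disjoint open balls $B_j',B_j''$ of radius $c_0t$. Let $(\omega_1,\omega_2)$ equal $(1,0)$ on every $B_j'$ and $(a,b)$ on every $B_j''$. Then, after renumbering, there are $m\ge cM$ controls $w_j=(w_j^1,w_j^2,0,\dots,0)$ with states $y_j$ such that:
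\begin{itemize}
\item[a)] $w_j$ and $y_j$ have compact support in $B_j'\cup B_j''$, and
\[
-1\le w_j^1\le0\le w_j^2\le1,\qquad ct^{n+4}\le\|y_j\|^2\le Ct^{n+4}.
\]
\item[b)] For every $\sigma\in\{-1,1\}^m$, the functions $q_\sigma^\nu:=S(\omega_\nu\sum_i\sigma_iy_i)$ satisfy
\[
\sigma_jq_\sigma^1\ge ct^4\ \text{ on }\{w_j^1\ne0\},\qquad\sigma_jq_\sigma^2\le-ct^4\ \text{ on }\{w_j^2\ne0\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: one configuration in $\R^n$.} Let $\Phi$ be the fundamental solution of $-\Delta$. Away from the origin, $\partial_1^4\Phi$ is homogeneous of degree $-n-2$ and positive on the $x_1$-axis. Choose $R>\max(2,2/c_0)$ so large that it is positive on the closed unit balls around $\pm x_*$, where $x_*:=(R,0,\dots,0)$. Take a radial $\zeta\in C_c^\infty(B_{r_0})$ with integral one, so that $\Phi*\zeta=\Phi$ outside $B_{r_0}$. Put
\[
v:=A\phi_0+\partial_1^4(\Phi*\zeta),\qquad\tilde v:=v(\cdot-x_*),
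\]
with $A>0$ so large that $v>0$ on $\bar B_{r_0}$. Then $|v(x)|\le C(1+|x|)^{-n-2}$. The function $\Delta v$ is nonzero, of class $C^2$ and supported in $\bar B_1$. By \eqref{eq:shell}, $\Delta^2v\ge0$ outside $B_{r_0}$. Furthermore,
\[
v>0\ \text{ on }K_1:=\bar B_{r_0}\cup(x_*+\bar B_1),\qquad\tilde v>0\ \text{ on }K_2:=\bar B_1\cup(x_*+\bar B_{r_0}).
\]
For $A'>0$ set
\[
Y:=-\Delta(A'v-\tilde v),\qquad Q^1:=A'v-a\tilde v,\qquad Q^2:=-b\tilde v .
\]
If $A'$ is large, there is $c_1>0$ with $Q^1\ge2c_1$ on $K_1$ and $Q^2\le-2c_1$ on $K_2$. The function $-\Delta Y=A'\Delta^2v-\Delta^2\tilde v$ can be negative only in $K_1$ and positive only in $K_2$. Finally, $-\Delta(Q^1,Q^2)$ equals $(Y,0)$ on $B_1$, equals $(aY,bY)$ on $x_*+B_1$, and vanishes elsewhere.

\emph{Step 2: superposition.} Let $L\ge4$. A maximal subfamily of the given balls with centers at least $Lt$ apart has $m\ge(L+1)^{-n}M$ members. For each of them, let $\Xi_j$ be a similarity that maps the centers of $B_j'$ and $B_j''$ to $0$ and $x_*$. Its ratio is $1/h_j$, where $2c_0t/R\le h_j\le2t/R<c_0t$. Define
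\[
y_j:=\theta t^4h_j^{-2}\,Y\circ\Xi_j,\qquad w_j^1:=\min(-\Delta y_j,0),\qquad w_j^2:=\max(-\Delta y_j,0).
\]
For a small constant $\theta>0$, part a) holds.

The function $S(\omega_\nu y_j)-\theta t^4Q^\nu\circ\Xi_j$ is harmonic in $\Omega$. Its boundary values are bounded by $C\theta t^4t^{n+2}$, because $K$ has positive distance from $\partial\Omega$. By the maximum principle the same bound holds in $\Omega$. Since $m\le Ct^{-n}$ and the centers are $Lt$ apart, we obtain on the $j$-th ball
\[
\Big|\frac{\sigma_jq_\sigma^\nu}{\theta t^4}-Q^\nu\circ\Xi_j\Big|\le\sum_{i\ne j}|Q^\nu\circ\Xi_i|+Cmt^{n+2}\le C(L^{-n-2}+t^2).
\]
Here $C$ is independent of $L$, $t$ and $\sigma$. For a large fixed $L$ and small $t$, the right-hand side is at most $c_1$. This proves b).
\end{proof}

\begin{remark}
Let $\rho=0$ and let Assumption \ref{ass:contact} b) hold. By \eqref{eq:two} we may take $\omega_\nu=\chi_\nu$. Choose $t$ with $ct^4=\alpha$, the bounds $\pm\sum_j|w_j^\nu|$ and $y_d^\nu=0$. The projection formula shows that all $2^m$ controls $\sum_j\sigma_jw_j$ are equilibria. So exponentially many equilibria occur even if $u=0$ gives every player zero cost.
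\end{remark}

\subsection{Constant Bounds}
The desired states can take over the role of variable bounds. This follows from a Runge-type property, which we prove by the duality argument of Lax \cite{Lax}.

\begin{lemma}\label{lem:runge}
For each $\nu$, every $g\in L^\infty(\Omega)$ is a limit in measure of functions $S\chi_\nu f$ with $f\in L^2(\Omega)$.
\end{lemma}
\begin{proof}
Approximate $g$ by a continuous function and use Vitali's covering theorem. This gives disjoint closed balls $B^0\subset\Omega_\nu$ and $B^1,\dots,B^l\subset\Omega$, and a function $g_0=\sum_{i\ge1}c_i\chi_{B^i}$, such that $\|g-g_0\|$ and $|\Omega\setminus K|$ are as small as we like. Here $K:=\bigcup_{i\ge1}B^i$. It suffices to show that $g_0$ lies in the $L^2(K)$-closure of $\{Sf|_K:f\in L^2(B^0)\}$.

Let $\xi\in L^2(K)$ be orthogonal to this space. Then $S\xi=0$ on $B^0$. The function $S\xi$ is harmonic in $\Omega\setminus K$, which is connected because $n\ge2$. Thus it vanishes there. Choose $\varphi\in C_c^\infty(\Omega)$ equal to $c_i$ near $B^i$ for $i\ge1$. Then $(\xi,g_0)=(\xi,\varphi)=-(S\xi,\Delta\varphi)=0$.
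\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:area} b)]
\emph{Step 1: choice of the switches.} If $\rho=0$, apply Lemma \ref{lem:switch} to the balls from Assumption \ref{ass:contact} b), with $a$ from \eqref{eq:two} and $b=1$. If $\rho>0$, take a closed ball $K$ in a cell on which $(\chi_1,\chi_2)=(1,0)$. Place $M\ge ct^{-n}$ disjoint balls of radius $t$ in it, and apply the lemma with $c_0=1/2$ and $(a,b)=(1+\rho,\rho)$. In both cases $m\ge ct^{-s_\rho}$, and all $y_j$ are supported in $Z$.

Let $\beta_\nu:=(u_b^\nu-u_a^\nu)/2$. Multiply all $w_j$ by $\min(\beta_1,\beta_2)$ and adjust the constants. With $c$ from Lemma \ref{lem:switch} b), fix $t$ by
\begin{equation}\label{eq:t}
ct^4=\alpha(\beta_1+\beta_2+4).
\end{equation}
Then $m\ge c'\alpha^{-s_\rho/4}$. From now on $\alpha$ and $t$ are fixed.

\emph{Step 2: bang-bang controls.} Every function with values in $[0,1]$ is a weak $L^2$-limit of characteristic functions of subsets of its positivity set. Since $S$ is compact into $C(\bar\Omega)$, for any $\eps>0$ there are sets $E_j^\nu\subset\{w_j^\nu\ne0\}$ such that
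\[
\hat w_j^\nu:=(-1)^\nu\beta_\nu\chi_{E_j^\nu}\qquad\text{satisfies}\qquad\sum_j\|y(\hat w_j)-y_j\|_\infty\le\eps .
\]
Put $E^\nu:=\bigcup_jE_j^\nu$, which is empty for $\nu\ge3$. For $\sigma\in\{-1,1\}^m$ let
\[
\bar u^\nu:=u_b^\nu-\beta_\nu\chi_{E^\nu},\qquad u_\sigma:=\bar u+\sum_j\sigma_j\hat w_j,\qquad y_\sigma:=\sum_j\sigma_jy_j .
\]
Each $u_\sigma^\nu$ takes only the values $u_a^\nu$ and $u_b^\nu$.

Let $\psi:=y(\bar u)+\psi_0$, where $\psi_0$ is continuous, equals $\|y_j\|_\infty$ on $B_j'\cap\supp y_j$, and equals $-\|y_j\|_\infty$ on $B_j''\cap\supp y_j$. Then $\bar\mu(y(\bar u)+y_\sigma)-\bar\mu(y(\bar u))$ equals $\rho y_\sigma$ on the balls $B_j''$ and vanishes elsewhere. The maps
\[
p^\nu(u):=S\big(\chi_\nu y(u)+\bar\mu(y(u))\big)
\]
are Lipschitz from $U$ to $L^\infty(\Omega)$. By the choice of $(a,b)$, for $\nu=1,2$ and small $\eps$ we have
\[
\|p^\nu(u_\sigma)-p^\nu(\bar u)-q_\sigma^\nu\|_\infty\le C(1+\rho)\eps\le\alpha .
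\]
Put $g^\nu:=p^\nu(\bar u)+\alpha\bar u^\nu+R\chi_{\Omega\setminus E^\nu}$. For all $\nu$ and $\sigma$ we then have
\begin{equation}\label{eq:margin}
\alpha^{-1}\big(g^\nu-p^\nu(u_\sigma)\big)\ \begin{cases}\ge u_b^\nu+3&\text{where }u_\sigma^\nu=u_b^\nu,\\ \le u_a^\nu-3&\text{where }u_\sigma^\nu=u_a^\nu.\end{cases}
\end{equation}
On $E^\nu$ this follows from Lemma \ref{lem:switch} b) and \eqref{eq:t}. Outside $E^\nu$ it holds once $R$ is large.

\emph{Step 3: equilibria.} The equilibria are the fixed points of
\[
\Psi^\nu(u):=P_{[u_a^\nu,u_b^\nu]}\big(\alpha^{-1}(S\chi_\nu y_d^\nu-p^\nu(u))\big).
\]
By Lemma \ref{lem:runge}, there are desired states with $|S\chi_\nu y_d^\nu-g^\nu|\le\alpha/2$ for all $\nu$ outside a set $X$ of arbitrarily small measure. All desired states in a neighborhood of these satisfy the bound with $\alpha$ in place of $\alpha/2$.

Choose $r>0$, independently of $X$, such that $\|p^\nu(u)-p^\nu(u_\sigma)\|_\infty\le\alpha$ whenever $\|u-u_\sigma\|\le r$. For such $u$, \eqref{eq:margin} shows that outside $X$ the projection is strictly active and $\Psi(u)=u_\sigma$. Hence, for $u,u'$ in this ball,
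\[
\|\Psi(u)-u_\sigma\|\le C|X|^{1/2},\qquad\|\Psi(u)-\Psi(u')\|\le C\alpha^{-1}|X|^{1/2}\|u-u'\| .
\]
If $|X|$ is small, $\Psi$ is a contraction of the ball into the concentric ball of radius $r/2$. Its fixed point $u_\sigma^*$ is an isolated equilibrium.

The map $\mathrm{Id}-\Psi$ is Newton differentiable for every $\alpha>0$ by \cite[Lemmas 3.6 and 4.1]{KP}. Its Newton derivative is $\mathrm{Id}+\alpha^{-1}\chi_{\mathcal I}D_Np$, where $\mathcal I$ denotes the inactive sets and $D_Np\colon U\to L^\infty(\Omega)^N$ is uniformly bounded. On the ball the inactive sets lie in $X$. For small $|X|$ the derivative is therefore within $1/2$ of the identity, and its inverse has norm at most $2$. Newton differentiability and uniformly bounded inverses imply local superlinear convergence \cite[Theorem 1.1]{HIK}.

\emph{Step 4: distances.} Suppose that $\sigma$ and $\sigma'$ differ in $l\ge1$ entries. We have $\alpha\|\hat w_j\|^2\le Ct^{n+4}$. If $\eps$ and $r$ are small enough, Lemma \ref{lem:switch} a) gives
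\[
c\,l\,t^{n+4}\le\|u_\sigma^*-u_{\sigma'}^*\|_\alpha^2\le C\,l\,t^{n+4},
\]
with constants independent of $\alpha$. So the $2^m$ equilibria are distinct. Moreover, there is an integer $i$, independent of $\alpha$, such that $i$ halvings of the diameter split this family into sets within which $l\le m/4$. By Hoeffding's inequality, each such set has at most $2^m\exp(-m/8)$ elements. Hence $2^{i\ddim\Eq}\ge\exp(m/8)$, and $\ddim\Eq\ge cm$.
\end{proof}

\section{Examples}\label{sec:ex}
We evaluate the laws for some geometries. All orders refer to the worst case as $\alpha\to0$.

\subsection{Example 1 -- Four Quadrants}
Let four players observe the quadrants of a square $\Omega$, as in both experiments of \cite{KP}. Then $k=1$ almost everywhere and $\lambda=1/2$. Theorem \ref{thm:weyl} gives
\[
\sup\dim\Eq\sim\frac{|\Omega|}{4\pi\sqrt{2\alpha}} .
\]
The contact exponent is $s=1$. Take the bounds $-1\le u^\nu\le20$ of the second experiment. The maximal doubling dimension has order $\alpha^{-1/4}$ for the NEP. For the augmented NEP with $\rho=10$, the value used there, it has order $\alpha^{-1/2}$.

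\subsection{Example 2 -- Thinner Contact}
Consider the NEP with two players, constant bounds and disjoint observation domains with closures in $\Omega$. Then $\delta(x)=\max_\nu\dist(x,\Omega_\nu)$.

For $\Omega_1=(0,1)^3$ and $\Omega_2=(-1,0)^2\times(0,1)$, the function $\delta$ is comparable to the distance from the common edge. Thus $s=1$, and the maximal doubling dimension has order $\alpha^{-1/4}$. A common face would give $\alpha^{-1/2}$.

For two planar discs that are tangent to the $x_2$-axis at the origin, $\delta$ is comparable to $|x_1|+x_2^2$ near the origin. Thus $s=1/2$, and the order is $\alpha^{-1/8}$.

If the closures are disjoint, Assumption \ref{ass:contact} a) holds for every $s\in(0,n]$. The growth is then slower than any power of $1/\alpha$. In all these geometries, every fixed penalty parameter $\rho>0$ raises the order to $\alpha^{-n/4}$.

\section*{Appendix}
It remains to construct the function from Lemma \ref{lem:radial}.

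\begin{proof}[Proof of Lemma \ref{lem:radial}]
We first allow coefficients between $0$ and $1$. Choose $A$ with $A\phi_0\ge2$ on $B_{r_0}$, and put
\[
\theta_1:=\frac1{2A}\chi_{B_{r_0}},\qquad\theta_2:=\alpha_0A\Delta^2\phi_0+\theta_1(A\phi_0-1).
\]
By \eqref{eq:shell}, for small $\alpha_0>0$ we have $0\le\theta_2\le1$ on $B_1$ and $\frac1{4A}\le\theta_2\le\frac34$ on $B_{r_0}$.

For bounded radial functions $\theta\ge0$ and $\theta'$, the equation
\[
\alpha_0\Delta^2\phi=\theta(1-\phi)+\theta'
\]
has a unique solution $\phi\in H_0^2(B_1)$. It is radial (even, if $n=1$) and lies in $H^4(B_1)$. Let $\Lambda(\theta,\theta')\in\R^2$ be the value of $(\Delta\phi,\partial_r\Delta\phi)$ on $\partial B_1$. Then $\phi\in H_0^4(B_1)$ exactly when $\Lambda(\theta,\theta')=0$. The map $\Lambda$ is affine in $\theta'$. It is sequentially continuous for weak-$*$ convergence of $(\theta,\theta')$, because the solutions then converge weakly in $H^4(B_1)$. Also $\Lambda(\theta_1,\theta_2)=0$, since the solution is $A\phi_0$.

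For $i=1,2$, solve the radial ordinary differential equation $\Delta^2\varphi_i=0$ on $r_0\le|x|\le1$. At $|x|=1$ prescribe $\varphi_i=\partial_r\varphi_i=0$, and let $(\Delta\varphi_i,\partial_r\Delta\varphi_i)$ be the $i$-th unit vector. Extend $\varphi_i$ to a smooth radial function on $\bar B_1$. Then $f_i:=\alpha_0\Delta^2\varphi_i+\theta_1\varphi_i$ vanishes outside $B_{r_0}$, and
\[
\Lambda(\theta_1,\theta_2+c_1f_1+c_2f_2)=(c_1,c_2).
\]
Now replace $\theta_1$ in the first argument by radial characteristic functions that converge to it weakly-$*$. The resulting affine maps of $(c_1,c_2)$ converge to the identity, so eventually they have zeros, and these tend to $0$. We obtain a radial set $I$ of positive measure and a radial $\theta'$ with $0\le\theta'\le1$ and $\Lambda(\chi_I,\theta')=0$.

The linear part of $\Lambda(\chi_I,\cdot)$ is given by integration against two radial $L^2$-functions. By Lyapunov's convexity theorem \cite{Lindenstrauss}, a function with values in $[0,1]$ on a non-atomic finite measure space can be replaced by a characteristic function without changing finitely many such integrals. Applied in the radial variable, this gives a radial set $I'$ with $\Lambda(\chi_I,\chi_{I'})=0$. The corresponding $\phi$ lies in $H_0^4(B_1)$, and it is nonzero because $|I|>0$.
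\end{proof}

\end{document}
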